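# A Dimension-Dependent Logarithmic Gain for Relaxed Projection Algorithms on Intersections of Level Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $x^*$ solve the variational inequality $\mathrm{VI}(C,F)$, where $F$ is Lipschitzian and strongly monotone and $C\subset\mathbb R^d$ is given by finitely many convex inequalities satisfying Slater's condition. With stepsizes of order $1/n$ and a large enough constant, the half-space algorithms of He and Yang have error $O(n^{-1/2})$, and this order is attained in infinite dimensions. We ask whether a fixed finite-dimensional problem can be equally slow. With no further assumption on the constraints, we prove that the error is $o(n^{-1/2})$, and that it is at most $n^{-1/2}(\log n)^{-1/(3d^2+3d+4)}$ outside a set of indices of logarithmic density zero. The exceptional set cannot be removed when $d\ge3$. For $d\ge5$ we construct a problem and a choice of subgradients whose error stays above a multiple of $n^{-1/2}(\log n)^{-1/\lfloor (d-3)^2/4\rfloor}$. Thus the best exponent of the logarithm has order $d^{-2}$. The main tool is a lemma on chains of convex bodies, derived from the sunflower lemma.

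## 1. Introduction

Let $H$ be a real Hilbert space, let $F:H\to H$ be $L$-Lipschitzian and $\eta$-strongly monotone, and let
$$C=\{x\in H: c_i(x)\le0,\ i=1,\dots,m\}\neq\emptyset,$$
where the $c_i:H\to\mathbb R$ are continuous and convex. The problem $\mathrm{VI}(C,F)$ asks for the unique $x^*\in C$ such that
$$\langle Fx^*,x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1}$$

Following an idea of Fukushima [2], He and Yang [1] avoid the projection onto $C$ by iterating
$$x_{n+1}=P_{C_n^m}\cdots P_{C_n^1}(x_n-\gamma_nFx_n),\tag{2}$$
where the half-space $C_n^i$ comes from one subgradient of $c_i$. They prove strong convergence but give no rate. See [3] for related outer approximation methods.

We assume Slater's condition, that is, $\max_ic_i(\hat x)<0$ for some $\hat x$, and we use stepsizes satisfying
$$\frac1{2\eta}<\liminf_{n\to\infty} n\gamma_n\le\limsup_{n\to\infty} n\gamma_n<\infty.\tag{3}$$
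A standard argument then gives $\|x_n-x^*\|^2=O(1/n)$. The order $1/n$ is also the one obtained by Chakraborty and Nedić [4] for randomized subgradient feasibility steps, and by Yao et al. [5] for linearized smooth constraints. Barros et al. [6] give rates for Halpern iterations under Hölder error bounds.

Finer results for related methods use additional structure. Examples are active manifolds [7], finitely many step directions as in the perceptron cycling theorem [8] (see also [9]), and a sharpness condition giving an $o(1/t)$ rate for the Frank–Wolfe method [10]. The algorithms of [1], however, accept arbitrary convex functions. This leads to our question.

*How slowly can (2) converge on one fixed problem in $\mathbb R^d$?*

The answer depends on $d$ through a power of $\log n$. Let $\beta_d$ be the supremum of all $\beta$ such that
$$\liminf_{n\to\infty}\sqrt n\,(\log n)^\beta\|x_n-x^*\|<\infty$$
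for every problem in $\mathbb R^d$ with a Slater point, all stepsizes satisfying (3), every initial point and every choice of subgradients. We prove that
$$\frac1{3d^2+3d+4}\le\beta_d\le\frac1{\lfloor(d-3)^2/4\rfloor},\qquad d\ge5.\tag{4}$$

The left inequality follows from a stronger fact, valid for all $d$: the maxima of $n\|x_n-x^*\|^2$ over dyadic blocks are summable to the power
$$p_d=\tfrac12(3d^2+3d+4).$$
This power does not depend on the number of constraints. We know of no earlier improvement on the order $n^{-1/2}$ for (2) with arbitrary convex constraints. The summability also holds for bounded runs of the ordinary subgradient method on a strongly convex function. We do not determine the exact value of $\beta_d$.

Section 2 contains the lemmas. Section 3 states the algorithm and proves the upper bound. Section 4 constructs the slow examples.

## 2. Preliminaries

We use the following conventions.

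(i) $B$ is the closed unit ball of $\mathbb R^d$. A *body* is a compact convex set $\Omega=-\Omega$ with nonempty interior.

(ii) $M$ denotes a positive constant that may change from line to line. Neither $M$ nor the constants in $O(\cdot)$ depend on running indices or on the parameter $\varepsilon$ below.

(iii) A set $E\subset\mathbb N$ has *logarithmic density zero* if $\sum_{n\in E,\,n\le N}1/n=o(\log N)$.

We need two classical results.

**Lemma 1** (John [11]). *Every body $\Omega\subset\mathbb R^d$ satisfies $E\subset\Omega\subset\sqrt d\,E$ for some ellipsoid $E$ centered at $0$.*

**Lemma 2** (Erdős and Rado [12]). *Among more than $d!\,(N-1)^d$ distinct sets of size $d$, there are $N$ sets whose pairwise intersections all coincide.*

The next lemma compares the last iterate with earlier ones, a device used by Shamir and Zhang [13]. The role of the dimension in such bounds was raised by Koren and Segal [14]. We use the lemma only as a tool and claim no priority for it.

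**Lemma 3.** *Let $x_0,\dots,x_N\in\mathbb R^d$, $\chi_0,\dots,\chi_N\in\mathbb R$, $\gamma_n>0$ and $\delta>0$. Suppose that, for $0\le j\le n<N$,*
$$\chi_{n+1}\le\chi_n+\delta,\qquad\|x_{n+1}-x_j\|^2\le\|x_n-x_j\|^2+\gamma_n(\chi_j-\chi_n+\delta).$$
*Then $\chi_N\le\chi_0+4(d+1)\delta$.*

*Proof.* Suppose not. For $q=0,\dots,d+1$, let $n_q<N$ be the last index with $\chi_{n_q}\le\chi_0+4q\delta$. Then
$$\chi_n\ge\chi_{n_q}>\chi_0+(4q-1)\delta,\qquad n\ge n_q.$$
Put $e_q=x_{n_q}-x_N$ and $T_q=\sum_{n_q\le n<N}\gamma_n>0$. Let $q'<q$. Summing the hypothesis over $n_q\le n<N$, with $j=n_q$ and with $j=n_{q'}$, gives
$$\|e_q\|^2\le\delta T_q,\qquad\|e_{q'}\|^2\le\|e_{q'}-e_q\|^2-2\delta T_q.$$
Hence $\langle e_{q'},e_q\rangle<0$. But $\mathbb R^d$ does not contain $d+2$ vectors with pairwise negative inner products. □

The following lemma says that a long increasing chain of bodies has a subchain along which the space splits, almost orthogonally, into a part that hardly grows and a part that grows fast.

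**Lemma 4.** *There is a constant $M_d$ with the following property. Let $0<\varepsilon\le1/M_d$ and $N\ge2$, and let $\Omega_1\subset\Omega_2\subset\cdots$ be a chain of at least*
$$M_d\,\varepsilon^{-d(d-1)/2}\log^d(1/\varepsilon)\,N^{d+1}$$
*bodies in $\mathbb R^d$. Then there are a set $\mathcal S$ of $N$ indices, a linear map $P$ and an orthogonal projection $P_0$ such that*

(i) *$\|P-P_0\|\le M_d\varepsilon$;*

(ii) *$P\Omega_l\subset M_d\Omega_k$ for all $k,l\in\mathcal S$;*

(iii) *$(I-P)\Omega_k\subset M_d\varepsilon\,\Omega_l$ for all $k<l$ in $\mathcal S$.*

*Proof.* Constants in this proof depend only on $d$.

Firstly, we put the bodies in triangular form. By Lemma 1, after rounding the semiaxes down to powers of two,
$$O_kD_kB\subset\Omega_k\subset2\sqrt d\,O_kD_kB.$$
Here $O_k$ is orthogonal and $D_k=\operatorname{diag}(2^{m_{k1}},\dots,2^{m_{kd}})$, with integers $m_{k1}\ge\dots\ge m_{kd}$.

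Let $q=\lceil\log_2(1/\varepsilon)\rceil$. The orthogonal group is covered by $M\varepsilon^{-d(d-1)/2}$ sets of diameter $\varepsilon$. We pass to a subchain on which all $O_k$ lie in one such set and each $m_{kj}$ modulo $q$ is independent of $k$. This divides the length by at most $M\varepsilon^{-d(d-1)/2}q^d$. After an orthogonal change of coordinates, $\|O_k-I\|\le\varepsilon$.

Gaussian elimination gives $O_k=\Lambda_kU_k$, with $\Lambda_k$ unit lower triangular, $U_k$ upper triangular, and both equal to $I+O(\varepsilon)$. Because the $m_{kj}$ are ordered, $D_k^{-1}U_kD_k=I+O(\varepsilon)$ as well. Therefore $A_k=\Lambda_kD_k$ satisfies
$$M^{-1}A_kB\subset\Omega_k\subset MA_kB.\tag{5}$$
For $k\le l$, the matrix $T_{lk}=A_l^{-1}A_k$ is lower triangular with diagonal entries $2^{m_{kj}-m_{lj}}$. Since $\Omega_k\subset\Omega_l$, we have $\|T_{lk}\|\le M$.

Secondly, we select $\mathcal S$. Attach to $k$ the set $\{(j,m_{kj}):1\le j\le d\}$. Either one such set occurs $2^dN$ times, or Lemma 2 applies. In both cases we obtain $2^dN$ indices and a set $J\subset\{1,\dots,d\}$ such that, on these indices, $m_{kj}$ is constant for $j\in J$ and takes distinct values for $j\notin J$.

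For two of these indices $k<l$, the diagonal entries of $T_{lk}$ equal $1$ on $J$. The other diagonal entries are nontrivial integer powers of $2^q$ and are at most $M<1/\varepsilon$, so they are at most $\varepsilon$. Let $\mathcal S$ consist of every $2^d$th of these indices, and put $r=|J|$.

Suppose that $r<d$. For each of the matrices $T_{lk}$ just considered, the matrix of its minors of order $r+1$ is bounded and lower triangular in lexicographic order. It has size at most $2^d$ and diagonal entries at most $\varepsilon$. A product of $2^d$ such matrices is $O(\varepsilon)$, since the product of their strictly lower triangular parts vanishes. If $k<l$ lie in $\mathcal S$, then $T_{lk}$ is a product of $2^d$ of the matrices just considered. The Cauchy–Binet formula therefore gives
$$\text{every minor of order }r+1\text{ of }T_{lk}\text{ is }O(\varepsilon),\qquad k<l\text{ in }\mathcal S.\tag{6}$$

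Finally, we define $P$. If $r=0$, take $P=P_0=0$ and use (5) and (6). Otherwise let $a=\min\mathcal S$ and $b=\max\mathcal S$, and let $E$ be the $d\times r$ matrix whose columns are the coordinate vectors $e_j$, $j\in J$. The matrix $\Gamma=E^\top T_{ba}E$ is bounded and unit lower triangular, so $\det\Gamma=1$ and $\|\Gamma^{-1}\|\le M$. Put
$$P=A_aE\,\Gamma^{-1}E^\top A_b^{-1},\qquad P_0=EE^\top.$$
The diagonal factors cancel, and we get
$$P=\Lambda_aE\,(E^\top\Lambda_b^{-1}\Lambda_aE)^{-1}E^\top\Lambda_b^{-1}=P_0+O(\varepsilon).$$
This is (i). Since $A_a^{-1}PA_b=E\Gamma^{-1}E^\top$ is bounded, (5) gives $P\Omega_b\subset M\Omega_a$, which implies (ii).

If $r=d$, then $P=I$ and (iii) is trivial. Otherwise take $k<l$ in $\mathcal S$ and put $T=T_{lk}$, $X=T_{ka}E$ and $Y=E^\top T_{bl}$. Then $X$ and $Y$ are bounded, $YTX=\Gamma$, and
$$A_l^{-1}(I-P)A_k=T-TX\Gamma^{-1}YT.$$
By Schur's determinant formula, the $(i,j)$ entry of this matrix equals
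$$\det\left(\begin{bmatrix}Y\\e_i^\top\end{bmatrix}T\begin{bmatrix}X&e_j\end{bmatrix}\right).$$
It is $O(\varepsilon)$ by (6) and the Cauchy–Binet formula. Now (5) gives (iii). □

We now come to the lemma that improves the order $1/n$.

**Lemma 5.** *Let $(c_i)$ be a finite family of convex functions on $\mathbb R^d$ with $c_i(0)=0$. Let $G:\mathbb R^d\to\mathbb R^d$ satisfy $\|Gx\|\le L\|x\|$ and $\langle Gx,x\rangle\ge\eta\|x\|^2$, and assume (3). Suppose that, for $n\ge n_0$,*
$$x_{n+1}=x_n-\gamma_nGx_n-\sum_it_n^i\xi_n^i,\qquad t_n^i\ge0,\quad\xi_n^i\in\partial c_i(z_n^i),\tag{7}$$
*and that, for all $i$,*

(i) *$t_n^i\le M/n$, $\|\xi_n^i\|\le M$ and $\|z_n^i-x_n\|\le M/n$;*

(ii) *$c_i(x_n)\le M/n$, and $|c_i(z_n^i)|\le M/n$ whenever $t_n^i>0$;*

(iii) *$\|x_n\|^2\le M/n$.*

*Then $v_k=\max\{n\|x_n\|^2:2^k\le n<2^{k+1}\}$ satisfies $\sum_kv_k^{p_d}<\infty$.*

*Proof.* We consider only large $k$. An *event* of block $k$ is a pair $e=(n,i)$ with $2^k\le n<2^{k+1}$ and $t_n^i>0$. We write $t_e,\xi_e,z_e$ for its data and put $h_e=\langle\xi_e,z_e\rangle-c_i(z_e)$. The subgradient inequality gives
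$$h_e\ge0,\qquad\langle\xi_e,x\rangle\le c_i(x)+h_e\quad\forall x\in\mathbb R^d.\tag{8}$$

A *window* of block $k$ is an integer interval $W=[n_1,n_2)$ with $2^k\le n_1\le n_2\le2^{k+1}$. For a matrix $S$, define
$$\mathcal A_W(S)=2^k\Big(\langle Sx_{n_2},x_{n_2}\rangle-\langle Sx_{n_1},x_{n_1}\rangle+2\sum_{n\in W}\gamma_n\langle Gx_n,Sx_n\rangle\Big),$$
$$\mathcal Z_W(S)=2^k\sum_{n\in W}\sum_it_n^i\langle\xi_n^i,Sx_n\rangle.$$
Let $\Delta_n=x_{n+1}-x_n=O(1/n)$. For symmetric $S$, relation (7) gives
$$\mathcal A_W(S)=2^k\sum_{n\in W}\langle S\Delta_n,\Delta_n\rangle-2\mathcal Z_W(S).\tag{9}$$
Together with (iii), this shows that
$$|\mathcal Z_W(S)|\le M\|S\|\tag{10}$$
for symmetric $S$. Put $w_k=\max_W\mathcal A_W(I)\ge0$.

*Step 1. It suffices to prove $\sum_k w_k^{p_d}<\infty$.* Choose $\kappa>1$ with $2\eta\gamma_n\ge\kappa/n$ for large $n$, and put
$$R_n=\|x_{n+1}\|^2-\|x_n\|^2+2\gamma_n\langle Gx_n,x_n\rangle.$$
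Then $\|x_{n+1}\|^2\le(1-\kappa/n)\|x_n\|^2+R_n$. Iterate this from $2^k$ to $n\le2^{k+1}$. The weights of the $R_j$ are nonnegative and increase to $1$, so their weighted sum is a convex combination of sums over windows. Hence
$$\|x_n\|^2\le(2^k/n)^\kappa\|x_{2^k}\|^2+2^{-k}w_k.$$
With $\sigma_k=2^k\|x_{2^k}\|^2$, we get
$$\sigma_{k+1}\le2^{1-\kappa}\sigma_k+2w_k,\qquad v_k\le\sigma_k+2w_k.$$
Since $2^{1-\kappa}<1$, the claim follows.

*Step 2. Norms adapted to the orbit.* Let $\Omega_k$ be the convex hull of $B$ and the points $\pm nx_n$, $n_0\le n\le2^{k+1}$. These bodies increase with $k$, and
$$B\subset\Omega_k\subset M2^{k/2}B.$$
Put $|\xi|_k=\max_{\omega\in\Omega_k}\langle\xi,\omega\rangle$. For an event of block $k$, put $a_e=1+|\xi_e|_k+2^kh_e$. We claim that, summing over the block,
$$\sum_et_ea_e\le M.\tag{11}$$

We have $\sum_et_e\le M$ by (i). From (i), (ii) and (10) with $S=I$ we get $2^k\sum_et_eh_e\le M$.

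Let $\omega=nx_n$ with $n_0\le n\le2^{k+1}$. By (8) and (ii), $\langle\xi_e,\omega\rangle\le M+2^{k+1}h_e$. So the positive terms of $\sum_et_e\langle\xi_e,\omega\rangle$ have a bounded sum. The whole sum is also bounded, because (7) gives $\sum_et_e\xi_e=O(2^{-k/2})$. Therefore
$$\sum_et_e|\langle\xi_e,\omega\rangle|\le M.$$
This also holds for $\omega\in B$, and hence for all $\omega\in\Omega_k$ by convexity.

Let $r_jo_j$ be the semiaxes of the ellipsoid of Lemma 1 for $\Omega_k$, with $(o_j)$ orthonormal. Then $|\xi|_k\le\sqrt d\sum_j|\langle\xi,r_jo_j\rangle|$, and (11) follows.

*Step 3. Inequality (10) holds for all matrices.* In block $k$ we have $2^k|\langle x_n,o_j\rangle|\le\sqrt d\,r_j$ and $|\langle\xi_e,o_l\rangle|\le|\xi_e|_k/r_l$. By (11),
$$|\mathcal Z_W(o_lo_j^\top)|\le Mr_j/r_l.$$
So at least one of $\mathcal Z_W(o_lo_j^\top)$ and $\mathcal Z_W(o_jo_l^\top)$ is bounded by $M$ in absolute value. Their sum is bounded by the symmetric case. Hence both are bounded, which proves the claim.

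*Step 4. Selection of a block.* Fix a small $\varepsilon>0$. We shall show that, for suitable constants $M_1$ and $M_2$, every set of at least
$$M_1\varepsilon^{-(p_d-1)}\log^{d+1}(1/\varepsilon)\tag{12}$$
blocks contains a block with $w_k\le M_2\varepsilon$. Taking $\varepsilon=2^{-j}$ and summing over $j$ will then give $\sum_kw_k^{p_d}<\infty$.

The unit ball of any norm on $\mathbb R^d$ can be partitioned into at most $M\varepsilon^{-d}$ cells of diameter at most $\varepsilon$ in that norm. The interval $[0,1]$ can be partitioned into at most $M/\varepsilon$ cells of diameter at most $\varepsilon$. A *label* consists of an index $i$ and one cell of each kind. There are at most $N_0=O(\varepsilon^{-d-1})$ labels, whatever the norm.

Keep the largest residue class of the given blocks modulo $2\lceil\log_2(1/\varepsilon)\rceil$. Then $2^{(k-l)/2}\le\varepsilon$ for any two remaining blocks $k<l$. Since
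$$d(d-1)/2+(d+1)^2=p_d-1,$$
the number (12) allows us to apply Lemma 4 with $N=N_0+2$. We obtain $\mathcal S$, $P$ and $P_0$. Put $Q=I-P$, $Q_0=I-P_0$ and $k_0=\min\mathcal S$.

For each event $e=(n,i)$ of a block in $\mathcal S$, the vector $g_e=\xi_e/a_e$ lies in the unit ball of $|\cdot|_{k_0}$. Label $e$ by $i$, the cell of $g_e$ in this ball, and the cell of $1/a_e$.

Each label that occurs has a last block in $\mathcal S$ in which it occurs. Hence some $k\in\mathcal S\setminus\{k_0\}$ is not the last block of any label. Fix this $k$.

*Step 5. The selected block satisfies $w_k\le M\varepsilon$.* Let $e=(n,i)$ be an event of block $k$. Let $e'$ be an event with the same label in a block $l\in\mathcal S$ with $l>k$. Put $\omega=2^kz_e$, which lies in $M\Omega_k$ by (i). By (8),
$$\langle g_e,\omega\rangle\ge\frac{2^kc_i(z_e)}{a_e},\qquad\langle g_{e'},\omega\rangle\le\frac{2^kc_i(z_e)}{a_{e'}}+2^{k-l}.$$
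Since $2^k|c_i(z_e)|\le M$ and $|1/a_e-1/a_{e'}|\le\varepsilon$, it follows that $\langle g_e-g_{e'},\omega\rangle\ge-M\varepsilon$.

Parts (ii) and (iii) of Lemma 4 give
$$|\langle g_e-g_{e'},P\omega\rangle|\le M|g_e-g_{e'}|_{k_0}\le M\varepsilon,\qquad|\langle g_{e'},Q\omega\rangle|\le M\varepsilon|g_{e'}|_l\le M\varepsilon.$$
Combining the three estimates, we get $\langle g_e,Q\omega\rangle\ge-M\varepsilon$.

Next, $QB\subset Q\Omega_{k_0}\subset M\varepsilon\Omega_k$. With Lemma 4(i), this yields
$$\|Q^\top\xi\|+\|Q_0\xi\|\le M\varepsilon|\xi|_k,\qquad\xi\in\mathbb R^d.\tag{13}$$
Since $2^k\|z_e-x_n\|\le M$, we may therefore replace $z_e$ by $x_n$ and obtain
$$2^k\langle\xi_e,Qx_n\rangle\ge-M\varepsilon a_e.$$
By (11), $\mathcal Z_W(Q)\ge-M\varepsilon$ for every window $W$ of block $k$. Step 3 and Lemma 4(i) then give $\mathcal Z_W(Q_0)\ge-M\varepsilon$.

Moreover, by (7), (11) and (13),
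$$2^k\sum_{n\in W}\|Q_0\Delta_n\|^2\le M\sum_{n\in W}\|Q_0\Delta_n\|\le M(2^{-k/2}+\varepsilon)\le M\varepsilon.$$
Thus (9) gives $\mathcal A_W(Q_0)\le M\varepsilon$.

Finally, for $2^k\le n\le2^{k+1}$ we have $P(nx_n)\in M\Omega_{k_0}\subset M2^{k_0/2}B$. Hence $\|P_0x_n\|\le M\varepsilon2^{-k/2}$, and so $|\mathcal A_W(P_0)|\le M\varepsilon$. Adding the two bounds gives $\mathcal A_W(I)\le M\varepsilon$, as required. □

## 3. Iterative Algorithms

He and Yang write out their algorithms for $m=2$. For general $m$ they take the following form.

**Algorithm 1.** Choose $x_1\in H$. Given $x_n$, put $y_n^0=x_n$. For $i=1,\dots,m$, choose $\xi_n^i\in\partial c_i(y_n^{i-1})$ and put
$$C_n^i=\{x:c_i(y_n^{i-1})+\langle\xi_n^i,x-y_n^{i-1}\rangle\le0\},\qquad y_n^i=P_{C_n^i}y_n^{i-1}.$$
Then compute $x_{n+1}$ by (2).

The relaxed algorithm of [1] has $\gamma_n=\lambda_n\mu$. The self-adaptive one has $\gamma_n=\lambda_n\mu_n$, where $\eta/L^2\le\mu_n\le1/\eta$ by [1, (54)]. If $n\lambda_n\to a$, then (3) holds for the first when $2a\mu\eta>1$, and for the second when $2a\eta^2>L^2$.

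**Theorem 6.** *Let $H=\mathbb R^d$, and assume Slater's condition and (3). Then every sequence generated by Algorithm 1 satisfies*
$$\sum_{k=0}^\infty\Big(\max_{2^k\le n<2^{k+1}}n\|x_n-x^*\|^2\Big)^{p_d}<\infty.\tag{14}$$
*In particular, $\|x_n-x^*\|=o(n^{-1/2})$, and*
$$\|x_n-x^*\|\le n^{-1/2}(\log n)^{-1/(3d^2+3d+4)}\tag{15}$$
*for all $n$ outside a set of logarithmic density zero.*

*Proof.* Translate so that $x^*=0$. Put $Gx=Fx-F0$ and $c_0(x)=\langle F0,x\rangle$. Let $u_n^0=x_n-\gamma_nFx_n$ and
$$u_n^i=P_{C_n^i}u_n^{i-1}=u_n^{i-1}-t_n^i\xi_n^i,$$
where $t_n^i\ge0$, and $t_n^i=0$ if $u_n^{i-1}\in C_n^i$. Thus $x_{n+1}=u_n^m$. We verify the hypotheses of Lemma 5 for large $n$.

Firstly, we estimate the infeasibility. Since $0\in C\subset C_n^i$,
$$\|x_{n+1}\|\le(1-\eta\gamma_n/2)\|x_n\|+\gamma_n\|F0\|$$
as soon as $\gamma_n\le\eta/L^2$. So all the points and subgradients involved are bounded. Also $\|u_n^i-y_n^i\|\le M/n$, because projections are nonexpansive.

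Put $d_n=\operatorname{dist}(x_n,C)$ and $\sigma_n=(\sum_i\|y_n^i-y_n^{i-1}\|^2)^{1/2}$. Firm nonexpansiveness gives
$$\operatorname{dist}(y_n^m,C)^2\le d_n^2-\sigma_n^2.$$
Since $y_n^i\in C_n^i$, we have $c_i(y_n^{i-1})\le M\sigma_n$. The $c_i$ are Lipschitzian on bounded sets, so the function $c=\max\{0,c_1,\dots,c_m\}$ satisfies $c(x_n)\le M\sigma_n$.

Let $\delta=-\max_{i\ge1}c_i(\hat x)>0$. By convexity,
$$x+\frac{c(x)}{c(x)+\delta}(\hat x-x)\in C$$
for every $x$ (this is Robinson's argument [15]). Thus $d_n\le M\sigma_n$. It follows that $d_{n+1}\le\vartheta d_n+M/n$ for some $\vartheta<1$. Consequently,
$$d_n+c(x_n)+\|y_n^i-x_n\|+\|u_n^i-x_n\|\le M/n.\tag{16}$$

If $t_n^i>0$, then $u_n^i$ lies on the boundary of $C_n^i$. Hence
$$|c_i(y_n^{i-1})|=|\langle\xi_n^i,y_n^{i-1}-u_n^i\rangle|\le M/n,\qquad\langle\xi_n^i,\hat x-u_n^i\rangle\le-\delta.\tag{17}$$
The second inequality bounds $\|\xi_n^i\|$ away from zero. With (16), this gives $t_n^i\le M/n$.

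Secondly, we derive the basic rate. If $t_n^i>0$, then (16), (17) and the subgradient inequality give $\langle\xi_n^i,x_n-x\rangle\ge-c(x)-M/n$ for every $x$. Therefore
$$\|x_{n+1}-x\|^2\le\|x_n-x\|^2-2\gamma_n\langle Fx_n,x_n-x\rangle+M\gamma_n\big(c(x)+1/n\big).\tag{18}$$
For $x=0$ this implies
$$\|x_{n+1}\|^2\le(1-2\eta\gamma_n)\|x_n\|^2-2\gamma_nc_0(x_n)+M/n^2.\tag{19}$$
By (1), $c_0(x_n)\ge-\|F0\|d_n\ge-M/n$. Since $2\eta\gamma_n\ge\kappa/n$ for some $\kappa>1$, induction gives $\|x_n\|^2\le M/n$.

Thirdly, we bound $c_0(x_N)$ from above. Summing (19) over $N/2\le n<N$ shows that $c_0(x_{j_0})\le M/N$ for some $j_0$ in this range. For $j_0\le j\le n<N$,
$$\langle Fx_n,x_n-x_j\rangle=c_0(x_n)-c_0(x_j)+O(1/N).$$
By (16) and (18) with $x=x_j$, Lemma 3 applies to $x_{j_0},\dots,x_N$, with $\chi_n=2c_0(x_n)$ and with $M/N$ in the role of $\delta$. We conclude that $|c_0(x_N)|\le M/N$.

Finally, if $c_i(0)<0$, then (17) and $y_n^{i-1}\to0$ show that $t_n^i=0$ for large $n$. Discard these constraints. For the others put $z_n^i=y_n^{i-1}$. Add the function $c_0$, with $t_n^0=\gamma_n$, $\xi_n^0=F0$ and $z_n^0=x_n$. All hypotheses of Lemma 5 now hold, and (14) follows.

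Let $v_k$ denote the maximum in (14), and let $\mathcal K=\{k:v_k^{p_d}>1/(k+1)\}$. Then $\sum_{k\in\mathcal K}1/(k+1)<\infty$, so $\mathcal K$ has natural density zero. The union of the corresponding dyadic blocks therefore has logarithmic density zero. In every other block, (15) holds for $n\ge2$, because $\log n\le k+1$. □

The same lemmas apply to the subgradient method.

**Corollary 7.** *Let $f:\mathbb R^d\to\mathbb R$ be $\eta$-strongly convex with minimizer $x^*$, and assume (3). If $x_{n+1}=x_n-\gamma_ng_n$ with $g_n\in\partial f(x_n)$, and $(x_n)$ is bounded, then the conclusions of Theorem 6 hold.*

*Proof.* Assume $x^*=0$ and $f(0)=0$. The $g_n$ are bounded and $\langle g_n,x_n\rangle\ge\eta\|x_n\|^2$, so $\|x_n\|^2\le M/n$. For every $x$,
$$\|x_{n+1}-x\|^2\le\|x_n-x\|^2+2\gamma_n(f(x)-f(x_n))+M\gamma_n^2.$$
Summing with $x=0$ gives an index $j_0\in[N/2,N)$ with $f(x_{j_0})\le M/N$. Lemma 3 with $\chi_n=2f(x_n)$ then gives $f(x_N)\le M/N$. Apply Lemma 5 with $G=\eta I$ and the single function $f-\frac\eta2\|\cdot\|^2$. □

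## 4. Slow Examples

Throughout this section,
$$Fx=x-b,\qquad\gamma_n=1/(n+1).\tag{20}$$
Then (3) holds. Both algorithms of [1] produce these stepsizes when $\lambda_n=1/(n+1)$: take $\mu=1$ in the first, and note that $\mu_n=1$ in the second.

All our constraint functions are sublinear, so $C_n^i=\{x:\langle\xi_n^i,x\rangle\le0\}$. For $X_n=nx_n$, the iteration becomes
$$X_{n+1}=P_{C_n^m}\cdots P_{C_n^1}(X_n+b),\tag{21}$$
and the subgradients may be computed along the projections of $X_n$. In each example $\langle b,x\rangle\le0$ on $C$, so $x^*=0$.

We first show that Theorem 6 needs both the finite dimension and the exceptional set. Part (i) uses the classical maximum function of Nemirovsky and Yudin [16].

**Proposition 8.** *There are problems with a Slater point and with data (20) that behave as follows.*

(i) *In $\mathbb R\times\ell^2$, some run of Algorithm 1 has $\|x_n-x^*\|=n^{-1/2}$ for all $n$.*

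(ii) *Given positive numbers $\varepsilon_n\to0$, there is a problem in $\mathbb R^3$ with a run such that $\|x_n-x^*\|\ge\varepsilon_nn^{-1/2}$ for infinitely many $n$.*

*Proof.* (i) Take $c_1(p,w)=p+\sup_jw_j$ and $b=X_1=(1,0)$. At
$$X_n=(1,-e_1-\dots-e_{n-1})$$
choose the subgradient $(1,e_n)$. By (21), $X_{n+1}$ has the same form. Hence $\|X_n\|^2=n$.

(ii) For positive integers $\rho_k$, take
$$c_1(p,q,z)=p+\sum_{k\ge1}2^{-k}\max\{0,p-z/\rho_k\},\qquad c_2(p,q,z)=q-p,$$
with $b=(0,1,0)$ and $X_1=(1,1,0)$. A Slater point is $(-1,-2,0)$.

Suppose that $X_n=(p,p,z)$ with $p\ge1$ and $z\ge0$. Every subgradient of $c_1$ at $X_n$ has the form $\xi=(1+\sigma,0,-\tau)$ with $\sigma,\tau\in[0,1]$. Moreover, $\tau\ge2^{-k}/\rho_k$ whenever $z<\rho_k$.

The first projection in (21) subtracts $t\xi$, where $t=c_1(X_n)/\|\xi\|^2$. Since $p\le c_1(X_n)\le(1+\sigma)p$, we have $t\ge1/5$, and the new first coordinate $p'$ lies in $[0,p]$. The second projection makes the first two coordinates equal to $(p'+p+1)/2\ge1$. So the assumed form persists.

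The coordinate $z$ never decreases, and it increases by at least $2^{-k}/(5\rho_k)$ per iteration while $z<\rho_k$. At $n_k=1+5\cdot2^k\rho_k^2$ we therefore have $z\ge\rho_k$, and so $n_k\|x_{n_k}\|^2\ge2^{-k}/6$. Choose $\rho_k$ so large that $\varepsilon_{n_k}^2\le2^{-k}/6$. □

Unused coordinates extend part (ii) to every $d\ge3$.

The last construction uses about half of the coordinates to select one of many linear pieces of a constraint. The other half form a chain in which each coordinate is raised at the expense of the preceding one. The two dimensions multiply in the exponent.

**Theorem 9.** *Let $d\ge5$. There is a problem in $\mathbb R^d$ with fewer than $d$ constraints, a Slater point and data (20) such that, for some initial point, some choice of subgradients and some $c>0$,*
$$\|x_n-x^*\|\ge c\,n^{-1/2}(\log n)^{-1/\lfloor(d-3)^2/4\rfloor},\qquad\forall n\ge2.$$

*Proof.* Put $s=\lfloor(d-3)/2\rfloor$ and $r=\lceil(d-3)/2\rceil$, so that $rs=\lfloor(d-3)^2/4\rfloor$. Write points as
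$$(p,h,q,\omega)\in\mathbb R\times\mathbb R\times\mathbb R^{s+1}\times\mathbb R^r.$$
Let $D=2^r$ and $A=3D$, and choose an integer $K$ with $2^K\ge2AD$. A small constant $\alpha_*>0$, depending only on $d$, is fixed in the course of the proof.

*Step 1. The problem.* Consider a forest with roots $g=1,2,\dots$ at level $0$ and leaves at level $r$. In the tree with root $g$, each node that is not a leaf has $2^{gs}$ children. Number the nodes of each level $1,2,\dots$ from left to right through the whole forest.

For a node $j$, let $\nu(j)$ be its number, $j^-$ its parent and $g(j)$ its root. Passing from two nodes of one level to their parents does not reverse their order and does not increase the difference of their numbers. Put
$$\rho_j=1\ \text{for roots},\qquad\rho_j=2^{\nu(j)}\rho_{j^-}\ \text{otherwise},\qquad\alpha_j=\alpha_*4^{-g(j)}.$$

In the nonnegative part of the unit sphere of $\mathbb R^{s+1}$, choose $rK$ disjoint closed caps of positive radius. Index them by a level $\ell\in\{1,\dots,r\}$ and a residue modulo $K$. For some $\delta>0$, these caps are at mutual distance at least $\delta$, and for every $g$ each contains $2^{gs}$ points at mutual distance at least $\delta2^{-g}$.

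Give each node $j$ of level $\ell\ge1$ a vector $\theta_j$ in the cap $(\ell,\nu(j^-)\bmod K)$, so that siblings are at distance at least $\delta2^{-g(j)}$. Call two nodes *remote* if they have the same level and the numbers of their parents differ by at least $K$. For distinct nodes that are not remote,
$$\langle\theta_j,\theta_{j'}\rangle\le1-\tfrac12\delta^24^{-g(j)}.\tag{22}$$

For $j$ of level $\ell\ge1$, put
$$\phi_j(\omega)=\alpha_j\Big(A\frac{\omega_{\ell-1}}{\rho_{j^-}}-\frac{\omega_\ell}{\rho_j}\Big),\qquad\text{where }\omega_0:=1.$$
Define the linear functions
$$\psi_j(q,\omega)=\begin{cases}(1+A\alpha_j)\langle\theta_j,q\rangle-\alpha_j\omega_1/\rho_j,&\ell=1,\\ \langle\theta_j,q\rangle+\phi_j(\omega),&\ell\ge2.\end{cases}$$
If $\|q\|=1$, then $\psi_j(q,\omega)\le\langle\theta_j,q\rangle+\phi_j(\omega)$, with equality for $q=\theta_j$.

The constraints are
$$c_i=-q_i\quad(1\le i\le s+1),\qquad c_{s+2}=p+\|q\|,\qquad c_{s+3}=h+\sup_j\psi_j(q,\omega),$$
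and $b=(2,4,0,0)$. These functions are finite and sublinear. A point with all $q_i>0$ and with $p,h$ sufficiently negative is a Slater point.

On $C$ we have $q\ge0$ and $p\le0$. Since $\theta_j\ge0$ and $\alpha_j\to0$ as $g(j)\to\infty$, we also have $\sup_j\psi_j\ge0$ on $C$, and so $h\le0$. Thus $x^*=0$.

*Step 2. Selecting a piece.* Let $(j_0,\dots,j_r)$ be the branch from a root $g$ to a leaf, and put $\alpha=\alpha_*4^{-g}$. Call $\omega$ *admissible* for this branch if
$$1/D\le\hat\omega_\ell:=\omega_\ell/\rho_{j_\ell}<2,\qquad1\le\ell\le r.$$
We claim that, for admissible $\omega$ and each $\ell\ge1$, the supremum in $c_{s+3}$ at $(\theta_{j_\ell},\omega)$ is attained by $j_\ell$.

First, $\phi_{j_\ell}(\omega)\ge\alpha(A/D-2)=\alpha$.

Now take any node $j'$, of level $l\ge1$. Put $e=\nu(j_l)-\nu(j')$ and $R=\rho_{j_{l-1}}/\rho_{(j')^-}$. Admissibility gives
$$\phi_{j'}(\omega)\le\alpha_{j'}R\,(2A-2^e/D).$$
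There are three cases.

- If $e\ge K$, the right side is nonpositive.
- If $0<e<K$, then $\alpha_{j'}R\le2^{(r+2)K}\alpha$.
- If $e\le0$, then $\alpha_{j'}\le\alpha$ and $R\le1$.

Hence $\phi_{j'}(\omega)\le2^{(r+2)K+1}A\alpha$ in all cases. If $\alpha_*$ is small, (22) shows that no node that is not remote from $j_\ell$ gives a larger value than $j_\ell$.

Suppose that $j'$ is remote from $j_\ell$. If $j'$ precedes $j_\ell$, then $e\ge K$ and $\phi_{j'}(\omega)\le0$. If $j'$ follows $j_\ell$, then $\alpha_{j'}R\le2^{-K}\alpha$, because $R\le2^{-K}$ when $\ell\ge2$ and $\alpha_{j'}\le4^{-K}\alpha$ when $\ell=1$. In either case $\phi_{j'}(\omega)\le\alpha\le\phi_{j_\ell}(\omega)$. The claim follows.

*Step 3. One iteration.* Suppose that
$$X_n=(2,h,q,\omega),\qquad|h-2|\le1,\quad q\le0,\quad\omega\text{ admissible}.\tag{23}$$
Let $j=j_\ell$ be any node of the branch with $\ell\ge1$.

The first $s+1$ projections set $q=0$, both in $X_n$ and in $X_n+b$. At $q=0$ we may choose the subgradient $(1,0,-\theta_j,0)$ of $c_{s+2}$. The corresponding projection sends the two points to
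$$(1,h,\theta_j,\omega)\qquad\text{and}\qquad(2,h+4,2\theta_j,\omega),$$
respectively.

By Step 2, the gradient $\xi$ of $h+\psi_j$ is a subgradient of $c_{s+3}$ at the first of these points. We choose it. The last projection subtracts $t\xi$ from the second point, where
$$t=(h+6)/2+O(\alpha_*).$$
For small $\alpha_*$ we have $3\le t\le5$. Thus $X_{n+1}$ again has $p=2$, $|h-2|\le1$ and $q\le0$. The only changes in $\omega$ are
$$\omega_\ell\mapsto\omega_\ell+\frac{t\alpha}{\rho_{j_\ell}},\qquad\omega_{\ell-1}\mapsto\omega_{\ell-1}-\frac{tA\alpha}{\rho_{j_{\ell-1}}}\quad(\text{if }\ell\ge2).\tag{24}$$
We also require $5A\alpha_*\le1/2$.

*Step 4. The run.* Begin with the branch of the first leaf and with $X_1=(2,2,0,\omega)$, where all $\hat\omega_\ell=1/2$. Before each iteration, pass to the next leaf if all $\hat\omega_\ell\ge1$. Then perform Step 3 with the least $\ell$ for which $\hat\omega_\ell<1$.

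Passing to the next leaf multiplies each $\rho_{j_\ell}$ by a factor in $[1,D]$, and multiplies $\rho_{j_r}$ by at least $2$. So it preserves admissibility and makes $\hat\omega_r<1$. The update (24) raises a ratio that is below $1$ by at most $1/2$, and lowers a ratio that is at least $1$ by at most $1/2$. Hence the run is well defined and (23) always holds.

While a leaf is current, consider
$$\Phi=\sum_{\ell=1}^r(2A)^\ell\rho_{j_\ell}\omega_\ell.$$
By (24), each iteration increases $\Phi$ by at least $\alpha$. By admissibility, $0\le\Phi\le M\rho_{j_r}^2$. So the leaf is current for at most $M\rho_{j_r}^2/\alpha$ iterations.

Let the $k$th leaf be current at iteration $n$, with root $g$ and with $\rho=\rho_{j_r}$. The bounds just found grow at least geometrically from leaf to leaf, so $n\le M\rho^2/\alpha$. Since $\|X_n\|\ge\omega_r\ge\rho/D$,
$$n\|x_n\|^2=\|X_n\|^2/n\ge\alpha/M.$$

By (24), $2^k\le\rho\le D\omega_r\le Mn$, so $k\le M\log n$ for $n\ge2$. For $g\ge2$ the tree with root $g-1$ has $2^{(g-1)rs}$ leaves, so $k\ge2^{(g-1)rs}$; this also holds for $g=1$. Therefore
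$$\alpha=\alpha_*4^{-g}\ge\tfrac14\alpha_*k^{-2/(rs)}\ge M^{-1}(\log n)^{-2/(rs)}.$$
The last two displays prove the theorem. □

Theorems 6 and 9 together give (4).
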